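\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\HL}{HL}
\DeclareMathOperator{\dist}{dist}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\dtp}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}

\title{Instance-Optimal Online Non-stochastic Control\\ Against All $H_\infty$-Bounded Linear Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-stochastic control of a known, stabilizable linear system under convex costs. The benchmark is every linear time-invariant policy whose $H_\infty$ norm is below a given level, with no restriction on its order, memory or decay rate. The worst-case regret against this class is linear in the horizon $T$, so a useful guarantee must adapt to the environment. We define a difficulty $\cD_T$, which is an $L^1$ norm of the spectrum of the observed disturbances, weighted by the norms of the observed cost gradients. One deterministic controller has regret $O(\cD_T)$ on every sequence. Conversely, for \emph{every} sequence of disturbances and gradient norms, any controller has regret $\Omega(\cD_T)$ on some linear costs with those norms, even if it is told both sequences in advance. The ratio of the two bounds depends only on the system and its stabilizing gain. For bounded disturbances and Lipschitz costs, it follows that sublinear regret is possible exactly when the Fourier transform of the first $T$ disturbances has $L^1$ norm $o(\sqrt T)$. For such costs the regret is $O(\sqrt T\log T)$ on any sum of sinusoids with summable amplitudes and unknown frequencies.
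\end{abstract}

\noindent\textbf{Keywords:} Non-stochastic control; Adaptive regularization; Instance optimality; Hardy spaces.

\section{Introduction}
In online non-stochastic control (NSC), a learner steers a linear system through disturbances and costs that follow no statistical model. It is judged against the best fixed policy in hindsight. This paper determines how well this can be done, for each disturbance sequence separately, when the benchmark is the class used in robust control: all linear controllers that meet a given $H_\infty$ bound.

\subsection{Background \& Motivation}
The state $x_t\in\mathbb R^{d_x}$ is observed and evolves under the action $u_t\in\mathbb R^{d_u}$ as
\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0 .
\end{equation}
The matrices $A,B$ are known. The disturbance $w_t$ and a convex cost $c_t$ are revealed once $u_t$ has been chosen. With $s_t\doteq(x_t,u_t)$, the policy regret against a class $\Pi$ is
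\begin{equation}\label{eq:regret}
\cR_T\doteq\sumT c_t(s_t)-\inf_{\pi\in\Pi}\sumT c_t\big(s_t(\pi)\big),
\end{equation}
where $s_t(\pi)$ is the trajectory of $\pi$ under the same disturbances.

\citet{agarwal} obtained $\widetilde O(\sqrt T)$ regret by learning a disturbance-action controller (DAC) with a short memory $p$. \citet{mi23} asked for regret that scales with the difficulty of the environment actually met. Against DACs of fixed memory they proved a bound of order $(\sum_t\max\{\|G_t\|,\|G_t\|^2\})^{1/2}$, where $G_t$ is the gradient of the cost in the policy parameters. They left a direct treatment of the linear class for future work.

For the full linear class, adaptivity is a necessity. An $H_\infty$ bound limits the gain of a controller but not its memory, and we will see that the worst-case regret is then $\Omega(T)$. Moreover, Euclidean gradient norms do not separate the easy environments from the hard ones. To cover the class one needs $p=T$. If the cost is linear in the action, a constant disturbance and white noise of the same power both give $\|G_t\|\asymp\sqrt t$, and hence a linear bound. Their optimal regrets turn out to be $\Theta(\sqrt T\log T)$ and $\Theta(T)$. This leads to our question: \emph{which property of an environment determines the regret against all linear controllers, and can one controller attain that regret in every environment?}

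\subsection{Methodology and Contributions}
The property is how widely the disturbances are spread over frequencies. We measure it by the quantity $\cD_T$ in \eqref{eq:D}, which depends only on the disturbances and on the norms of the cost gradients. For a known stabilizable system and a given gain bound $\kappa$, we prove the following.
\begin{itemize}
\item The controller \texttt{AdaSpec-C} has regret $O(\kappa\cD_T)$ for all $T$, all disturbances and all convex costs (Theorem~\ref{thm:upper}). It needs no prior bound on any of them. If $T$ is known, it can be run with two convex programs of size linear in $T$ per round (Proposition~\ref{prop:finite}).
\item For every sequence of disturbances and gradient norms, no controller can guarantee less than $\Omega(\kappa\cD_T)$ (Theorem~\ref{thm:lower}). The two bounds differ by a system constant and no logarithm.
\item For bounded disturbances and Lipschitz costs, we give a necessary and sufficient condition for sublinear regret (Corollary~\ref{cor:iff}). For stationary Gaussian disturbances with spectral density $f$ and $1$-Lipschitz costs, the optimal long-run regret per round has order $\kappa\int\sqrt f$ (Corollary~\ref{cor:gauss}).
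\end{itemize}
Both theorems also cover policies with a prescribed decay rate, provided it is slower than that of the stabilized system.

The controller replaces the scalar regularization strength of \citet{mi23} by a function of frequency. If the frequencies were independent coordinates, one could tune each as in diagonal AdaGrad. Causality couples them, because the spectrum of the past depends on how the past is continued into the future. Continuing by zeros can inflate the bound by a factor $\log T$, and the best continuations depend on data that have not yet arrived. We choose them greedily. The main step of the analysis shows that the greedy continuation and the best one in hindsight can be glued into a third, which lies below majorants of both at every frequency. Each greedy payment can then be charged to the optimum at frequencies where the regularizer has grown.

\subsection{Notation}
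The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm, and $\|\cdot\|_\op$ for the operator norm. For a function $F$ on the unit circle, $\|F\|$ is the scalar function $z\mapsto\|F(z)\|$. An integral $\int$ is taken over the circle with the uniform probability measure, and inequalities between functions hold almost everywhere. The space $H^\infty$ consists of the bounded functions whose Fourier coefficients of negative index vanish. The space $H^1_0$ consists of the integrable $\mathbb C^{d_x}$-valued functions whose coefficients of index $\le0$ vanish. Multiplication by a scalar $H^\infty$ function preserves $H_0^1$. The Hardy--Littlewood maximal function $\HL(f)(z)$ is the supremum of the averages of $|f|$ over arcs containing $z$. We use $c,C$ for positive absolute constants that may change between lines. We set $0/0=0$, and $w_t=0$ for $t\le0$.

\section{Related Work}
Guarantees against linear policies usually assume a decay rate common to the whole benchmark \citep{agarwal,ssh,kumar,brahmbhatt}. \citet{xu} removed this assumption. He proved that the minimax regret against an $\ell_1$ ball of disturbance responses is $\Theta(\sqrt{T\log T})$, and related the minimax regret of general classes to online learning with switching costs. Those rates concern the worst bounded disturbances. A filter with $T$ taps and unit $H_\infty$ norm can have $\ell_1$ norm of order $\sqrt T$, so the $\ell_1$ result gives no sublinear bound for our class. It remains the appropriate one for the smaller $\ell_1$ class under broadband noise.

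Data-dependent bounds for control and for learning with memory have been given in terms of gradient norms \citep{mi23,qiu} and of forecast errors \citep{mi24}. Our treatment of the state follows the slow-movement argument of \citet{anava}, with the exchange of sums over lags used by \citet{mi23}.

Our notion of optimality is the sequence optimality of \citet{frs}, which compares regret with the empirical Rademacher complexity. They study memoryless problems, and their general algorithm needs a UMD norm. The norm relevant here, that of $L^1/H^1_0$, is not UMD. Per-coordinate tuning is due to \citet{duchi} and \citet{ms}, and per-frequency step sizes are standard in adaptive filtering \citep{shynk}.

Two tools come from the theory of Hardy spaces. Analytic cutoffs for weights with logarithm in BMO (Lemma~\ref{lem:cutoff}) are known from interpolation theory \citep{cmw,kx}. The Rademacher estimate in Lemma~\ref{lem:rad} is a form of a theorem of \citet{bourgain}, and our proof follows the truncation method of \citet{kislyakov}. We include proofs of both but claim neither as new. Our contributions are the online choice of the regularizer, the resulting controller, and the characterization of regret.

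\section{Preliminaries}
\textbf{Stability.} Fix a gain $K$ such that $A+BK$ has spectral radius below $1$. Fix also $r\in(0,1]$ larger than this spectral radius. The main case is $r=1$. Write actions as $u_t=Kx_t+v_t$. By \eqref{eq:dyn}, two trajectories with the same disturbances and inputs $v,v'$ satisfy
\begin{equation}\label{eq:conv}
s_t-s_t'=\sum_{i=0}^{t-1}\Phi_i(v_{t-i}-v'_{t-i}),\qquad
\Phi_0\doteq\begin{bmatrix}0\\ I\end{bmatrix},\quad
\Phi_i\doteq\begin{bmatrix}I\\ K\end{bmatrix}(A+BK)^{i-1}B\ \ (i\ge1).
\end{equation}
The system enters the upper bound through the finite constants
\[
\beta_i\doteq r^{-i}\|\Phi_i\|_\op,\qquad \Gamma_0\doteq\sum_{i\ge0}\beta_i,\qquad
\Gamma_1\doteq\sum_{i\ge0}(i+1)\beta_i,\qquad \Gamma\doteq\sqrt{\Gamma_0\Gamma_1}.
\]
For example, if $\|A\|_\op\le1-\delta$, $\|B\|_\op\le1$, $K=0$ and $r=1$, then $\Gamma\le C\delta^{-3/2}$.

\medskip\noindent\textbf{Policy class.} Given $\kappa>0$, let $\cM$ be the set of $H^\infty$ functions $M(z)=\sum_{j\ge0}M^{[j]}z^j$ with $M^{[j]}\in\mathbb R^{d_u\times d_x}$ and $\|M\|\le\kappa$. The class $\Pi_{\kappa,r}$ consists of the policies
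\begin{equation}\label{eq:policy}
u_t=Kx_t+v_t(M),\qquad v_t(M)\doteq\sum_{j\ge0}r^jM^{[j]}w_{t-1-j},\qquad M\in\cM .
\end{equation}
We write $s_t(M)$ for the trajectory of such a policy. From now on $\cR_T$ is the regret against $\Pi_{\kappa,r}$.

\medskip\noindent\textbf{Scope of the class.} A policy $v_t=\sum_jN^{[j]}w_{t-1-j}$ is in $\Pi_{\kappa,r}$ whenever $\sum_jr^{-j}\|N^{[j]}\|\le\kappa$. So suitable choices of $\kappa$ and $r<1$ cover the usual finite-memory DACs and strongly stable gains. For $r=1$, \eqref{eq:policy} is a form of the parametrization of \citet{youla}, and it matches the classical $H_\infty$ class up to system constants. The next lemma is proved in Appendix~\ref{app:class}.

\begin{lemma}\label{lem:class}
Let $\mathcal K_\gamma$ be the set of causal linear time-invariant state-feedback controllers, of any order and started at rest, whose closed-loop map $w\mapsto(x,u)$ has $\ell_2$ gain at most $\gamma$. Let $\gamma_K$ be the gain under $u=Kx$. If $\gamma\ge2\gamma_K$, then $\Pi_{\kappa_1,1}\subseteq\mathcal K_\gamma\subseteq\Pi_{\kappa_2,1}$, where
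\[
\kappa_1=\frac{\gamma}{2\Gamma_0},\qquad \kappa_2=\gamma\sqrt{\min\{d_x,d_u\}(1+\|K\|_\op^2)} .
\]
\end{lemma}

\noindent\textbf{Cost functions.} Each $c_t:\mathbb R^{d_x+d_u}\to\mathbb R$ is convex. Our controller uses one subgradient $\theta_t\in\partial c_t(s_t)$ per round. We put $l_t\doteq\|\theta_t\|$.

\medskip\noindent\textbf{Difficulty of an environment.} The past at round $t$ is encoded in the trigonometric polynomial
\[
W_t(z)\doteq\sum_{j\ge0}r^jw_{t-1-j}\,z^{-j}.
\]
We call $F\in W_t+H^1_0$ a \emph{continuation} of $W_t$. Its coefficients of index $\le0$ are the past disturbances, and the others are an arbitrary guess of the future. A causal filter ignores the guess, so
\begin{equation}\label{eq:pair}
v_t(N)=\int NF\qquad\text{for every matrix function $N\in H^\infty$ and every continuation $F$ of $W_t$.}
\end{equation}
With $\cF_t\doteq l_tW_t+H^1_0$, we define
\begin{equation}\label{eq:D}
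\cD_T\doteq\inf_{F_1\in\cF_1,\dots,F_T\in\cF_T}\ \int\Big(\sumT\|F_t\|^2\Big)^{1/2}.
\end{equation}
At each frequency the integrand is the familiar root of a sum of squared gradients. The infimum selects the most favorable continuations in hindsight. The quantity $\cD_T$ is finite and nondecreasing in each $l_t$.

\section{\texttt{AdaSpec-C}}
The controller maintains weights $0=\mu_0\le\mu_1\le\cdots$ on the circle, which define the seminorms $\|N\|_t^2\doteq\int\|N\|^2\mu_t$. It updates the policy by the proximal step
\begin{equation}\label{eq:update}
M_{t+1}\in\argmin_{M\in\cM}\Big\{\eta\,G_t(M)+\tfrac12\|M-M_t\|_t^2\Big\},\qquad
G_t(N)\doteq\sum_{i=0}^{t-1}\dtp{\theta_t}{\Phi_iv_{t-i}(N)} .
\end{equation}
A minimizer exists because $\cM$ is weak-$*$ compact and the objective is weak-$*$ lower semicontinuous.

To define the weights, let $h(f,\mu)\doteq f^2/(\mu+f)$ for $f,\mu\ge0$. This function is convex and increasing in $f$. Choose $F_t\in\cF_t$ with
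\begin{equation}\label{eq:greedy}
e_t\doteq\int h(\|F_t\|,\mu_{t-1})\ \le\ 2\inf_{F\in\cF_t}\int h(\|F\|,\mu_{t-1}),
\end{equation}
and set
\begin{equation}\label{eq:weights}
a_t\doteq\HL\Big(\sqrt{h(\|F_t\|,\mu_{t-1})}\Big),\qquad
b_t\doteq\HL\Big(\big(\textstyle\sum_{\tau\le t}a_\tau^2\big)^{1/2}\Big),\qquad \mu_t\doteq b_t^2 .
\end{equation}
Step \eqref{eq:greedy} continues the past using, as far as possible, frequencies where the weight is already large. Step \eqref{eq:weights} raises the weight near the frequencies where this was costly.

If $l_tW_t=0$ we take $F_t=0$. Otherwise the infimum in \eqref{eq:greedy} is positive, so a choice exists. Indeed, $\int\|F\|$ is bounded below on $\cF_t$ by the norm of a nonzero coefficient of $l_tW_t$, and $(\int\|F\|)^2\le\int h(\|F\|,\mu)\int(\mu+\|F\|)$.

\begin{algorithm}[ht]
\caption{Adaptive Spectral Controller (\texttt{AdaSpec-C})}
\textbf{Input:} $A,B,K$ and the class parameters $\kappa,r$. Set $\eta=\kappa/\Gamma$, $M_1=0$, $\mu_0=0$.
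\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Play $u_t=Kx_t+v_t(M_t)$.
\STATE Receive $\theta_t$ and $x_{t+1}$, and recover $w_t$ from \eqref{eq:dyn}.
\STATE Choose $F_t$ by \eqref{eq:greedy} and form $\mu_t$ by \eqref{eq:weights}.
\STATE Obtain $M_{t+1}$ from \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $r\le1$ exceed the spectral radius of $A+BK$. For all disturbances, all convex costs and all $T$, the regret of \texttt{AdaSpec-C} against $\Pi_{\kappa,r}$ satisfies
\[
\cR_T\le C\,\Gamma\,\kappa\,\cD_T .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
In the same setting, fix any $w_1,\dots,w_T$ and any $l_1,\dots,l_T\ge0$. Consider any controller that sees $c_t$ only after choosing $u_t$. It may know both sequences in advance, and it may be randomized with integrable actions. There are linear costs with $\|\nabla c_t\|=l_t$ on which its expected regret against $\Pi_{\kappa,r}$ satisfies
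\[
\E\,\cR_T\ge\frac{c\,\kappa\,\cD_T}{\sqrt{1+\|K\|_\op^2}} .
\]
\end{theorem}

\noindent\textbf{Discussion.} An instance here is a sequence of disturbances together with a sequence of gradient norms. The gradient directions remain adversarial. On every instance, \texttt{AdaSpec-C} is within a factor $C\Gamma(1+\|K\|^2_\op)^{1/2}$ of the best guarantee of a controller designed for that instance. Thus a complete preview of the disturbances improves the guarantee by at most a system constant. Theorem~\ref{thm:upper} holds along every path, so it also covers adaptive adversaries. It has no additive term. By Lemma~\ref{lem:class}, both theorems hold for $\mathcal K_\gamma$ with $\gamma\ge2\gamma_K$, with $\kappa$ replaced by $\gamma$ times a system constant.

The algorithm is stated in function space, but it has a finite form (Appendix~\ref{app:finite}).

\begin{proposition}\label{prop:finite}
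If $T$ is known, the bound of Theorem~\ref{thm:upper} at time $T$ is attained, with a larger absolute constant, by a controller whose rounds consist of two convex programs with $O(Td_xd_u)$ variables and constraints, and polynomially many further operations.
\end{proposition}

\noindent\textbf{Proof layout.} Put
\[
g_t\doteq\int\frac{\|F_t\|^2}{\mu_t},\qquad E_T\doteq\int\mu_T+\sumT g_t .
\]
Lemma~\ref{lem:control} bounds the policy regret, including the effect of the state, by a multiple of $E_T$. Lemma~\ref{lem:online} shows that the greedy weights keep $E_T$ within a constant factor of $\cD_T$. The lower bound uses costs with random signs.

\begin{lemma}\label{lem:control}
$\cR_T\le5\kappa\Gamma E_T$.
\end{lemma}

\begin{proof}
By \eqref{eq:policy}, $v_t(z^iN)=r^iv_{t-i}(N)$. Hence \eqref{eq:pair} gives $l_tr^iv_{t-i}(N)=\int z^iNF_t$. By the Cauchy--Schwarz inequality, for $0\le i<t$,
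\begin{equation}\label{eq:key}
|\dtp{\theta_t}{\Phi_iv_{t-i}(N)}|\le\beta_i\sqrt{g_t}\,\|N\|_t,\qquad\text{and so}\qquad |G_t(N)|\le\Gamma_0\sqrt{g_t}\,\|N\|_t .
\end{equation}
Fix $M\in\cM$. By convexity and \eqref{eq:conv},
\[
c_t(s_t)-c_t(s_t(M))\le\sum_{i=0}^{t-1}\dtp{\theta_t}{\Phi_iv_{t-i}(M_{t-i}-M)} .
\]
Write $M_{t-i}-M=(M_t-M)+(M_{t-i}-M_t)$ and apply \eqref{eq:key}. The regret against $M$ is then at most
\begin{equation}\label{eq:split}
\sumT G_t(M_t-M)+\sum_{i\ge1}\beta_i\sum_{t=i+1}^T\sqrt{g_t}\,\|M_t-M_{t-i}\|_t .
\end{equation}

\emph{(i) The first sum.} The first-order optimality condition for \eqref{eq:update} gives, for every $M'\in\cM$,
\[
2\eta\,G_t(M_{t+1}-M')\le\|M_t-M'\|_t^2-\|M_{t+1}-M'\|_t^2-\|M_{t+1}-M_t\|_t^2 .
\]
Taking $M'=M_t$ and using \eqref{eq:key}, we get
\begin{equation}\label{eq:move}
\|M_{t+1}-M_t\|_t\le\eta\Gamma_0\sqrt{g_t}.
\end{equation}
Next take $M'=M$, add the bound $2\eta G_t(M_t-M_{t+1})\le\|M_{t+1}-M_t\|_t^2+\eta^2\Gamma_0^2g_t$, and sum over $t$. Since $\|M_t-M\|_t^2-\|M_t-M\|_{t-1}^2\le4\kappa^2\int(\mu_t-\mu_{t-1})$, this yields
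\[
\sumT G_t(M_t-M)\le\frac{2\kappa^2}{\eta}\int\mu_T+\frac{\eta\Gamma_0^2}{2}\sumT g_t
\le\Big(\frac{2\kappa^2}{\eta}+\frac{\eta\Gamma_0^2}{2}\Big)E_T .
\]

\emph{(ii) The second sum.} The weights increase, so \eqref{eq:move} gives $\|M_t-M_{t-i}\|_{t-i}\le\eta\Gamma_0\sum_{\tau=t-i}^{t-1}\sqrt{g_\tau}$. To pass to the current weight we use the pointwise bound $\|M_t-M_{t-i}\|\le2\kappa$:
\[
\|M_t-M_{t-i}\|_t^2\le\eta^2\Gamma_0^2\,i\sum_{\tau=t-i}^{t-1}g_\tau+4\kappa^2\int(\mu_t-\mu_{t-i}).
\]
The sum of the right side over $i<t\le T$ is at most $(\eta^2\Gamma_0^2i^2+4\kappa^2i)E_T$. Apply Cauchy--Schwarz first in $t$ and then in $i$. The second sum in \eqref{eq:split} is at most
\[
E_T\sum_{i\ge1}\beta_i\big(\eta\Gamma_0i+2\kappa\sqrt i\big)\le\big(\eta\Gamma_0(\Gamma_1-\Gamma_0)+2\kappa\Gamma\big)E_T .
\]
Adding (i) and (ii) gives at most $(2\kappa^2/\eta+\eta\Gamma^2+2\kappa\Gamma)E_T=5\kappa\Gamma E_T$.
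\end{proof}

The next proof uses the constant $C_0$ of the maximal inequality $\int\HL(f)^2\le C_0\int f^2$, and the constant $C_1\ge1$ of auxiliary Lemma~\ref{lem:cutoff}.

\begin{lemma}\label{lem:online}
$E_T\le C\,\cD_T$.
\end{lemma}

\begin{proof}
\emph{(i) Reduction to the greedy costs.} The operator $\HL$ is monotone and $\HL(f)\ge|f|$. Therefore
\begin{equation}\label{eq:b}
b_t\ge b_{t-1},\qquad b_t^2\ge\sum_{\tau\le t}a_\tau^2 .
\end{equation}
If $h=h(f,\mu)$, then $f^2=h\mu+hf$, which implies $f\le h+\sqrt{h\mu}$. Hence
\begin{equation}\label{eq:maj}
\|F_t\|\le a_t^2+a_tb_{t-1}\le2\nu_t,\qquad\text{where }\nu_t\doteq a_tb_t .
\end{equation}
It follows that $g_t\le4\int a_t^2\le4C_0e_t$. Also $\int\mu_T\le C_0\sum_t\int a_t^2\le C_0^2\sum_te_t$. So it suffices to show that $\sum_te_t\le C\cD_T$.

\emph{(ii) Majorants in hindsight.} Take arbitrary $F_t^\star\in\cF_t$ and define
\[
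S\doteq\Big(\sumT\|F^\star_t\|^2\Big)^{1/2},\qquad b^\star\doteq\HL(\sqrt S),\qquad
a_t^\star\doteq\HL\big(\|F_t^\star\|/\sqrt S\big),\qquad \nu_t^\star\doteq a_t^\star b^\star .
\]
Then $\|F_t^\star\|\le\nu_t^\star$. By Cauchy--Schwarz and the maximal inequality,
\begin{equation}\label{eq:star}
\int\Big(\sumT(\nu_t^\star)^2\Big)^{1/2}\le\Big(\int(b^\star)^2\Big)^{1/2}\Big(\sumT\int(a_t^\star)^2\Big)^{1/2}\le C_0\int S .
\end{equation}

\emph{(iii) Gluing.} Let $m_t\doteq\min\{\nu_t,\nu_t^\star\}$. Suppose $l_tW_t\ne0$. Then $\nu_t$ and $\nu_t^\star$ are each a product of two maximal functions of nonzero $L^2$ functions. Lemma~\ref{lem:cutoff} provides $\psi\in H^\infty$ with
\[
|\psi|\,\nu_t\le C_1m_t,\qquad |1-\psi|\,\nu_t^\star\le C_1m_t .
\]
Set $F'_t\doteq\psi F_t+(1-\psi)F_t^\star$. Since $F'_t-F_t^\star=\psi(F_t-F_t^\star)\in H^1_0$, we have $F'_t\in\cF_t$. By \eqref{eq:maj}, $\|F'_t\|\le3C_1m_t$. Use $F_t'$ as a competitor in \eqref{eq:greedy}, and note that $h(\lambda f,\mu)\le\lambda^2h(f,\mu)$ for $\lambda\ge1$. This gives
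\begin{equation}\label{eq:charge}
e_t\le18C_1^2\int\frac{m_t^2}{\mu_{t-1}+m_t}.
\end{equation}
If $l_tW_t=0$, then $e_t=0$ and \eqref{eq:charge} holds as well.

\emph{(iv) Charging.} By \eqref{eq:b} and $m_\tau\le\nu_\tau$,
\[
\mu_{t-1}\ge b_{t-1}\Big(\sum_{\tau<t}a_\tau^2\Big)^{1/2}\ge\Big(\sum_{\tau<t}\nu_\tau^2\Big)^{1/2}\ge\Big(\sum_{\tau<t}m_\tau^2\Big)^{1/2}.
\]
Let $Q_t\doteq\sum_{\tau\le t}m_\tau^2$. Then $\mu_{t-1}+m_t\ge\sqrt{Q_t}$, so the integrand in \eqref{eq:charge} is at most $(Q_t-Q_{t-1})/\sqrt{Q_t}\le2(\sqrt{Q_t}-\sqrt{Q_{t-1}})$. Sum over $t$, and then use $m_t\le\nu_t^\star$ and \eqref{eq:star}:
\[
\sumT e_t\le36C_1^2\int\sqrt{Q_T}\le36C_1^2C_0\int S .
\]
The infimum of $\int S$ over the choice of $F_1^\star,\dots,F_T^\star$ is $\cD_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Combine Lemmas~\ref{lem:control} and~\ref{lem:online}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
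Fix a unit vector $y\in\mathbb R^{d_u}$ and let $k\doteq(1+\|K^\top y\|^2)^{1/2}$. Draw independent uniform signs $\epsilon_t$ and set
\[
c_t(x,u)\doteq\epsilon_tl_t\dtp{y}{u-Kx}/k .
\]
Then $\|\nabla c_t\|=l_t$. The pair $(x_t,u_t)$ is independent of $\epsilon_t$, so the expected cost of the controller is zero. Let $X_\epsilon\doteq\sum_t\epsilon_tl_tW_t$. By \eqref{eq:pair}, the total cost of the policy $M$ is $\dtp{y}{\int MX_\epsilon}/k$. Since $\cM=-\cM$, auxiliary Lemmas~\ref{lem:dual} and~\ref{lem:rad} give
\[
\E\,\cR_T=\frac1k\,\E\sup_{M\in\cM}\Big\langle y,\int MX_\epsilon\Big\rangle
=\frac\kappa k\,\E\dist(X_\epsilon,H^1_0)\ge\frac{c\,\kappa}{k}\,\cD_T ,
\]
where $\dist$ is the $L^1$ distance. At least one sign sequence attains this average.
\end{proof}

\section{Examples \& Conclusion}
To evaluate $\cD_T$, let $\rho_t\doteq\dist(W_t,H^1_0)$ and $V_T\doteq\sum_{t\le T}l_t^2$. By Lemma~\ref{lem:dual}, $\kappa\rho_t$ is the norm of the largest input $v_t(M)$ that a policy of the class uses at round $t$.

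\begin{proposition}\label{prop:est}
Let $n\doteq\min\{T,1/(1-r)\}$, with $n=T$ when $r=1$.
\begin{enumerate}
\item[(a)] $\cD_T\ge(\sum_tl_t^2\rho_t^2)^{1/2}$. If $r=1$, then $\rho_t$ is nondecreasing and $\cD_T\le\rho_T\sqrt{V_T}$.
\item[(b)] If $\|w_t\|\le w$ for all $t$, then $\cD_T\le w\sqrt{nV_T}$.
\item[(c)] If $w_t=\sum_k\xi_ke^{\mathrm i\omega_kt}$ for $t\ge1$, with real $\omega_k$ and $\sum_k\|\xi_k\|\le w$, then $\cD_T\le Cw\log(2n)\sqrt{V_T}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim of (a) is Minkowski's integral inequality. If $r=1$, $t\le t'$ and $F$ continues $W_{t'}$, then $z^{t'-t}F$ continues $W_t$. This proves the other two claims. For (b), take $F_t=l_tW_t$ and use Jensen's inequality with $\int\|W_t\|^2\le nw^2$. For (c), let $|\zeta|=1$. Since $|1-\zeta|\le2|1-r\zeta|$, a geometric sum obeys
\[
\Big|\sum_{j=0}^{t-2}(r\zeta)^j\Big|\le\phi(\zeta)\doteq\min\Big\{n,\frac4{|1-\zeta|}\Big\}\qquad(t\le T).
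\]
Thus $\|W_t(z)\|\le\sum_k\|\xi_k\|\phi(e^{-\mathrm i\omega_k}\bar z)$ for every $t\le T$. Finally, $\int\phi\le C\log(2n)$.
\end{proof}

For a fixed $r<1$ and Lipschitz costs, part (b) retains the usual $O(\sqrt T)$ regret on all bounded disturbances. Part (c) lowers the dependence on the memory $n$ from $\sqrt n$ to $\log n$ on sums of sinusoids, however many there are. It applies to any disturbance of period $p$ with $\|w_t\|\le1$, for which Parseval's identity gives $\sum_k\|\xi_k\|\le\sqrt p$. The controller does not need to know $p$.

The rest of this section takes $r=1$.

\medskip\noindent\textbf{A constant and a ramp.} Let the disturbances be scalar and let $l_t=1$. Hardy's inequality states that $\sum_{j\ge0}|\hat f(j)|/(j+1)\le\pi\int|f|$ if $f$ has no coefficients of negative index \citep{garnett}. For $w_t=1$, apply it to $z^{t-2}F$, where $F$ continues $W_t$. This gives $\rho_t\ge\pi^{-1}\log t$, so $\cD_T=\Theta(\sqrt T\log T)$ by Proposition~\ref{prop:est}. For the ramp $w_t=t/T$, a modulated Fej\'er kernel continues $W_T$, so $\rho_T\le1$ and $\cD_T\le\sqrt T$. However, Hardy's inequality for $W_t(\bar z)$ gives $\int|W_t|\ge c\log T$ for $t\ge T/2$ and large $T$. Continuing by zeros would therefore inflate \eqref{eq:D} by a factor of order at least $\log T$.

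\begin{corollary}\label{cor:iff}
Let $(w_t)_{t\ge1}$ be bounded and let $\Lambda_T\doteq\int\|\sum_{t\le T}w_tz^t\|$. For regret against $\Pi_{\kappa,1}$, taken in the worst case over $1$-Lipschitz convex costs, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Lambda_T=o(\sqrt T)$.
\item[(b)] \texttt{AdaSpec-C} has regret $o(T)$.
\item[(c)] Some controller that is given $T$ and all the disturbances in advance has expected regret $o(T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\rho_T\le\rho_{T+1}\le\int\|W_{T+1}\|=\Lambda_T$. So (a) implies (b) by Theorem~\ref{thm:upper} and Proposition~\ref{prop:est}(a). Clearly (b) implies (c).

Assume (c) and take $l_t=1$. Theorem~\ref{thm:lower} gives $\sqrt T\rho_{T+1}\le\cD_{2T}=o(T)$. Kolmogorov's theorem states that the projection $P$ onto the coefficients of index $\le0$ satisfies $(\int|Pf|^{1/2})^2\le C\int|f|$ \citep{garnett}. Applied to each coordinate of a continuation, it gives $(\int\|W_{T+1}\|^{1/2})^2\le Cd_x^2\rho_{T+1}$. With $w\doteq\sup_t\|w_t\|$, H\"older's inequality yields
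\begin{equation}\label{eq:holder}
\Lambda_T^3\le\Big(\int\|W_{T+1}\|^{1/2}\Big)^2\int\|W_{T+1}\|^2\le Cd_x^2w^2\,T\rho_{T+1}.
\end{equation}
The right side is $o(T^{3/2})$, which proves (a).
\end{proof}

The Rudin--Shapiro signs satisfy $|\sum_{t\le T}w_tz^t|\le C\sqrt T$, and hence $\Lambda_T\ge c\sqrt T$ by Parseval's identity. By \eqref{eq:holder} they have $\rho_T\ge c\sqrt T$ for large $T$, so they force regret $\Omega(T)$. This is the linear worst case mentioned in the introduction. For Gaussian disturbances the slope can be identified up to constants (Appendix~\ref{app:gauss}).

\begin{corollary}\label{cor:gauss}
Let $(w_t)$ be a centered stationary Gaussian process with $\E\dtp{w_t}{w_\tau}=\int z^{t-\tau}d\sigma(z)$. Let $f$ be the density of the absolutely continuous part of $\sigma$. With $r=1$ and $l_t=1$,
\[
c\int\sqrt f\ \le\ \liminf_{T\to\infty}\frac{\E\cD_T}{T}\ \le\ \limsup_{T\to\infty}\frac{\E\cD_T}{T}\ \le\ \int\sqrt f .
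\]
\end{corollary}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the optimal long-run regret per round under $1$-Lipschitz costs is $\kappa\int\sqrt f$ up to system constants. The singular part of the spectrum does not contribute.

\medskip\noindent\textbf{Smooth costs.} Suppose the costs are also nonnegative with $\lambda$-Lipschitz gradients, as in linear-quadratic control. Then $l_t^2\le2\lambda c_t(s_t)$. Let $J_T$ and $J_T^\star$ be the total costs of \texttt{AdaSpec-C} and of the best policy in $\Pi_{\kappa,1}$. Theorem~\ref{thm:upper} and Proposition~\ref{prop:est}(a) give $J_T\le J_T^\star+C\Gamma\kappa\rho_T\sqrt{\lambda J_T}$, and so
\[
\sqrt{J_T}\le\sqrt{J_T^\star}+C\,\Gamma\kappa\sqrt\lambda\,\Lambda_T .
\]
For the disturbances of Proposition~\ref{prop:est}(c), its proof gives $\Lambda_T=O(\log T)$. If some policy of the class rejects them at bounded total cost, then the learner's total cost is $O(\log^2T)$.

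\medskip\noindent\textbf{Conclusion.} Against $H_\infty$-bounded linear policies, the difficulty of an environment is the spectral quantity $\cD_T$, and one controller attains it on every instance. The result has limits. The system is known, and $\kappa$ and $r$ are inputs. The bounds match in their dependence on the environment, but we do not claim that the factor $\Gamma$ is optimal. The absolute constants pass through BMO estimates and have not been optimized.

\section{Auxiliary Lemmas}
We use three classical facts about functions on the circle. Here $\|\varphi\|_{\rm BMO}$ is the supremum over arcs $I$ of the average of $|\varphi-\varphi_I|$ on $I$, where $\varphi_I$ is the mean of $\varphi$ on $I$.
\begin{enumerate}
\item[(F1)] For $f\in L^2$, $\HL(f)\ge|f|$ and $\int\HL(f)^2\le C_0\int|f|^2$ \citep[Ch.~I]{garnett}.
\item[(F2)] For nonzero $f\in L^1$, $\|\log\HL(f)\|_{\rm BMO}\le C$ \citep{cr}.
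\item[(F3)] Every real $\varphi\in\mathrm{BMO}$ equals $\alpha+\varphi_1+\tilde\varphi_2$, where $\alpha$ is a real constant, $\varphi_1,\varphi_2$ are real functions bounded by $C\|\varphi\|_{\rm BMO}$, and $\tilde\varphi_2$ is the conjugate function of $\varphi_2$ (\citealp{fs}; \citealp[Ch.~VI]{garnett}).
\end{enumerate}

\begin{lemma}\label{lem:cutoff}
Let $\nu$ and $\nu'$ each have the form $\HL(f_1)\HL(f_2)$ with nonzero $f_1,f_2\in L^2$. There is a scalar $\psi\in H^\infty$ such that, for an absolute constant $C_1\ge1$,
\[
|\psi|\le C_1\min\{1,\nu'/\nu\},\qquad|1-\psi|\le C_1\min\{1,\nu/\nu'\}.
\]
\end{lemma}

\begin{proof}
By (F2) and (F3), $\log(\nu/\nu')=\alpha+\varphi_1+\tilde\varphi_2$ with $|\varphi_1|,|\varphi_2|\le n$ for an absolute positive integer $n$. Extend $\varphi_2$ and $\tilde\varphi_2$ harmonically to the disc and let
\[
\Xi\doteq\exp\big((\alpha+\tilde\varphi_2-\mathrm i\varphi_2)/n\big).
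\]
This function is analytic and has argument in $[-1,1]$. So its real part is positive, and $|1+\Xi|\ge\max\{1,|\Xi|\}$. Hence $q\doteq1/(1+\Xi)$ is in $H^\infty$, with $|q|\le\min\{1,1/|\Xi|\}$ and $|1-q|\le\min\{1,|\Xi|\}$. Split the binomial expansion of $1=(q+(1-q))^{2n}$ by setting
\[
\psi\doteq\sum_{k=n}^{2n}\binom{2n}{k}q^k(1-q)^{2n-k}.
\]
Then $|\psi|\le4^n|q|^n$ and $|1-\psi|\le4^n|1-q|^n$. On the circle $|\Xi|^n=e^{-\varphi_1}\nu/\nu'$. The claim follows with $C_1=(4e)^n$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $X$ be a trigonometric polynomial with coefficients in $\mathbb R^{d_x}$, and let $y\in\mathbb R^{d_u}$ be a unit vector. Then $\sup_{M\in\cM}\dtp{y}{\int MX}=\kappa\dist(X,H^1_0)$.
\end{lemma}

\begin{proof}
For $F\in X+H_0^1$ we have $\|\int MX\|=\|\int MF\|\le\kappa\int\|F\|$, which gives ``$\le$''. For the converse, the Hahn--Banach theorem provides a function $m$ with $\|m\|\le1$, with $\int m^\top F=0$ for all $F\in H^1_0$, and with $\int m^\top X=\dist(X,H^1_0)$. The second property means that $m\in H^\infty$. Replace $m(z)$ by $(m(z)+\overline{m(\bar z)})/2$, which takes the real part of each coefficient. The bound $\|m\|\le1$ is preserved. So is the value of $\int m^\top X$, because $X$ has real coefficients. Now take $M=\kappa\,y\,m^\top$.
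\end{proof}

\begin{lemma}\label{lem:rad}
Let $X_\epsilon=\sum_{t\le T}\epsilon_tl_tW_t$ with independent uniform signs, and let $R\doteq\E\dist(X_\epsilon,H^1_0)$. Then $\cD_T\le CR$.
\end{lemma}

\begin{proof}
Assume $\cD_T>0$. Choose $F_t^\star\in\cF_t$ such that $S\doteq(\sum_t\|F_t^\star\|^2)^{1/2}$ satisfies $\int S\le2\cD_T$. Let $\nu'\doteq\HL(\sqrt S)^2$. Then $S\le\nu'$ and $\int\nu'\le2C_0\cD_T$. The function $L_\epsilon\doteq\sum_t\epsilon_tF_t^\star$ lies in $X_\epsilon+H_0^1$. Expanding the fourth power gives $\E\|L_\epsilon\|^4\le3S^4$ pointwise.

If $X_\epsilon=0$, put $Y_\epsilon=0$ and $\nu_\epsilon=0$. Otherwise $\dist(X_\epsilon,H_0^1)>0$, and we choose $Z_\epsilon\in X_\epsilon+H^1_0$ with $\int\|Z_\epsilon\|\le2\dist(X_\epsilon,H^1_0)$. Let $\nu_\epsilon\doteq\HL(\sqrt{\|Z_\epsilon\|})^2\ge\|Z_\epsilon\|$. Take $\psi_\epsilon$ from Lemma~\ref{lem:cutoff} for the pair $(\nu_\epsilon,\nu')$, and set
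\[
Y_\epsilon\doteq\psi_\epsilon Z_\epsilon+(1-\psi_\epsilon)L_\epsilon .
\]
In both cases $Y_\epsilon\in X_\epsilon+H^1_0$, and
\[
\|Y_\epsilon\|\le C_1q_\epsilon\,(\nu'+\|L_\epsilon\|),\qquad\text{where }q_\epsilon\doteq\min\{1,\nu_\epsilon/\nu'\}.
\]
We have $q_\epsilon^4\le\nu_\epsilon/\nu'$ and $(\E(\nu'+\|L_\epsilon\|)^4)^{1/4}\le3\nu'$. By Cauchy--Schwarz in $\epsilon$,
\[
\big(\E\|Y_\epsilon\|^2\big)^{1/2}\le3C_1(\nu')^{3/4}(\E\nu_\epsilon)^{1/4}.
\]
The function $\bar Y_t\doteq\E[\epsilon_tY_\epsilon]$ belongs to $\cF_t$, and Bessel's inequality gives $\sum_t\|\bar Y_t\|^2\le\E\|Y_\epsilon\|^2$ pointwise. Also $\int\E\nu_\epsilon\le2C_0R$. By H\"older's inequality,
\[
\cD_T\le\int\big(\E\|Y_\epsilon\|^2\big)^{1/2}\le3C_1(2C_0\cD_T)^{3/4}(2C_0R)^{1/4}.
\]
Since $\cD_T$ is finite, $\cD_T\le(6C_0C_1)^4R$.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:class}}\label{app:class}
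We identify policies that produce the same trajectories. Since $w_{t-1}=x_t-Ax_{t-1}-Bu_{t-1}$, each policy \eqref{eq:policy} is a causal time-invariant state feedback. Its map $w\mapsto v$ has $\ell_2$ gain at most $\kappa$. By \eqref{eq:conv}, its closed-loop gain is at most $\gamma_K+\Gamma_0\kappa$. For $\kappa=\kappa_1$ this is at most $\gamma$.

Conversely, take a controller in $\mathcal K_\gamma$. The map $w\mapsto v=u-Kx$ is linear, time-invariant and strictly causal, with gain at most $\gamma(1+\|K\|_\op^2)^{1/2}$. So its transfer function is $zM(z)$, where $M\in H^\infty$ has real coefficients and $\|M(z)\|_\op$ obeys the same bound. The Frobenius norm exceeds the operator norm by a factor of at most $\sqrt{\min\{d_x,d_u\}}$. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}
Let $d(\cdot,\cdot)$ be arc distance on a circle of total length one. For a finite real sequence $(\alpha_t)$, put $\hat\alpha(z)\doteq\sum_t\alpha_tz^t$ and $k_\alpha\doteq|\hat\alpha|^2/\sum_t\alpha_t^2$. The measure $\sigma$ is symmetric, so
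\[
\E\Big\|\sum_t\alpha_tw_tz^t\Big\|^2=\Big(\sum_t\alpha_t^2\Big)(k_\alpha*\sigma)(z).
\]
We use the flat window $\alpha_t=\mathbf 1\{1\le t\le n\}$ and the tent $\alpha_t=(1-|t-n|/n)_+$. For these, $k_\alpha$ is the Fej\'er kernel and the Jackson kernel, respectively. Both have mass one and are at most $Cn(1+n\,d(z,1))^{-2}$. For such kernels, $k_\alpha*\sigma\to f$ almost everywhere as $n\to\infty$ \citep[Ch.~III]{zygmund}.

For the upper bound, take the flat window with $n=T$. Since $\cD_T\le\sqrt T\Lambda_T$, Jensen's inequality gives $\E\cD_T/T\le\int\sqrt{k_\alpha*\sigma}$. The integrands are bounded in $L^2$ and hence uniformly integrable. So the integrals tend to $\int\sqrt f$.

For the lower bound, take the tent with $n=\lfloor T/4\rfloor$. Then $\hat\alpha$ is a modulated Fej\'er kernel, so $\int|\hat\alpha|=1$. If $F$ continues $W_{2n}$, then $\hat\alpha*(z^{2n-1}F)=\sum_t\alpha_tw_tz^t$. Hence $\rho_{2n}\ge\int\|\sum_t\alpha_tw_tz^t\|$. A centered Gaussian vector $Z$ satisfies $\E\|Z\|^4\le3(\E\|Z\|^2)^2$, so H\"older's inequality gives $\E\|Z\|\ge(\E\|Z\|^2/3)^{1/2}$. Also $\sum_t\alpha_t^2\ge2n/3$. By Proposition~\ref{prop:est}(a), for $T\ge4$,
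\[
\E\cD_T\ge\sqrt{T/2}\;\E\rho_{2n}\ge c\,T\int\sqrt{k_\alpha*\sigma}.
\]
Fatou's lemma completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}
Fix a smooth, real, even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By Poisson summation, the kernel $U_n(z)\doteq\sum_k\chi(k/n)z^k$ satisfies
\begin{equation}\label{eq:kernel}
|U_n(z)|\le Cn\big(1+n\,d(z,1)\big)^{-4}.
\end{equation}
In particular $\int|U_n|\le C_2$ for an absolute constant $C_2$. The \emph{grid} is the set of $8T$-th roots of unity. We modify the algorithm as follows.
\begin{itemize}
\item Integrals become averages over the grid.
\item $\cF_t$ is restricted to trigonometric polynomials of degree at most $2T$.
\item $\cM$ becomes the set of real matrix polynomials of degree at most $2T$ with $\|M\|\le C_2\kappa$ on the grid, and $\eta=C_2\kappa/\Gamma$.
\item To apply $\HL$ to grid values, we extend them as a step function that is constant on the $8T$ equal cells centered at the grid points.
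\end{itemize}
Now \eqref{eq:update} and \eqref{eq:greedy} are convex programs of the stated size. The value of $\HL(f)$ at a grid point is a maximum over the polynomially many arcs whose ends are cell boundaries or that point. It remains to check the two lemmas.

\medskip\noindent\textbf{Lemma~\ref{lem:control}.} If $M$ is in the original class, then $U_T*M$ is in the new one and has the same trajectory up to time $T$. For $N$ of degree at most $2T$ and $i<T$, the product $z^iNF_t$ has degree at most $5T<8T$. Its grid average therefore equals its integral, and \eqref{eq:key} holds. The rest of the proof is unchanged, with $C_2\kappa$ in place of $\kappa$.

\medskip\noindent\textbf{Lemma~\ref{lem:online}.} For a step function $f$ and any points $z,z'$,
\begin{equation}\label{eq:growth}
\HL(f)(z')\le\big(2+8T\,d(z,z')\big)\HL(f)(z).
\end{equation}
To see this, take an arc containing $z'$. If it is shorter than a cell, replace it by the cell meeting it on which $|f|$ is largest. Then enlarge the arc to contain $z$, which multiplies its length by at most $2+8T\,d(z,z')$. By \eqref{eq:growth}, (F1) holds for grid averages with a larger $C_0$. So steps (i) and (iv) hold on the grid.

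In step (ii), first replace each $F_t^\star$ by $U_T*F_t^\star$, which lies in the restricted $\cF_t$. By Minkowski's inequality, the new square function is at most $|U_T|*S$. By \eqref{eq:kernel}, its grid average is at most $C\int S$. Step (ii) then holds on the grid.

In step (iii), the functions $\nu_t$ and $\nu_t^\star$ are products of two maximal functions of step functions, so they are defined on the whole circle. They and their minimum $m_t$ satisfy \eqref{eq:growth} with the factor squared. If $F$ has degree at most $2T$, then $F(z)$ is the grid average over $\zeta$ of $F(\zeta)U_{2T}(z\bar\zeta)$, because this product has degree at most $6T$ in $\zeta$. By \eqref{eq:kernel}, the grid bounds $\|F_t\|\le2\nu_t$ and $\|F_t^\star\|\le\nu_t^\star$ therefore extend to the whole circle up to an absolute factor. Gluing as before gives $F_t'\in l_tW_t+H^1_0$ with $\|F_t'\|\le Cm_t$. Finally, $U_T*F_t'$ lies in the restricted $\cF_t$. By \eqref{eq:kernel} and the growth bound for $m_t$, it satisfies $\|U_T*F_t'\|\le Cm_t$ at every point. Using it as the competitor gives \eqref{eq:charge} on the grid with a larger absolute constant. \qed

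\end{document}
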